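\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{Information Cascades on Random Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a graph take turns guessing an unknown bit. Each follows the majority among its own noisy signal and the guesses of its earlier neighbors. Wan, Xia, Li and Moscibroda showed that on the random graph $G(n,q)$, for a suitable $q=\Theta(1/\log n)$, the expected number of wrong guesses is $\Theta(\log n)$, and that no topology or decision rule does asymptotically better.

We give short, self-contained proofs of both statements. The upper bound follows from one inequality for a single node and one supermartingale, with no division of the nodes into segments or phases. It also shows that, however large $n$ is, only $O(1/q)$ nodes are wrong, except with probability $e^{-\Omega(1/q)}$. The lower bound follows from Jensen's inequality and needs no description of the optimal rules.
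\end{abstract}

\section{Introduction}

People who decide in sequence can learn from one another, but they can also copy one another's mistakes. Once imitation outweighs private evidence, new decisions carry no new information, and an \emph{information cascade} has begun. The urn experiment of Anderson and Holt~\cite{AH} shows how quickly this happens. Players guess the majority color of an urn, each after one private draw that has this color with probability $2/3$. If all guesses are public, two unlucky draws at the start are enough to mislead everyone.

Wan, Xia, Li and Moscibroda~\cite{WXLM} placed the players on a graph, so that each hears only its earlier neighbors. The expected number of wrong guesses is linear in $n$ on the complete graph, and also on the empty graph. Their main theorem says that it drops to $\Theta(\log n)$ on $G(n,q)$ for a suitable $q=\Theta(1/\log n)$.

Their proof uses five lemmas. Two of them bound the failure probability of a single node: one gives a constant, which is useful early on, and the other gives exponential decay, which is useful later. A third cuts the first $\Theta(\log^2 n)$ nodes into $\Theta(\log n)$ segments and runs an induction, with a Chernoff bound in every segment and a special argument for the first. The last two count the errors inside and after these segments.

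In this paper, we treat all nodes in the same way. We allow the process an \emph{error budget} that starts at $\Theta(1/q)$ and grows by geometrically decreasing increments, so that it stays $O(1/q)$ forever. One computation shows that, while the process is within budget, the next node's failure probability is smaller than the next increment by a constant factor. As in the gambler's ruin problem, the budget is then exhausted with probability only $e^{-\Omega(1/q)}$, and the theorem follows (Section~\ref{sec:random}). We also give a direct proof of the $\Omega(\log n)$ lower bound of~\cite{WXLM} for all topologies and algorithms (Section~\ref{sec:lower}). Both proofs hold for every signal accuracy $p\in(1/2,1)$, and neither quotes a result of~\cite{WXLM} or a concentration inequality.

\section{Related Work}

The sequential model goes back to Banerjee~\cite{Ban} and to Bikhchandani, Hirshleifer and Welch~\cite{BHW}; Acemoglu et al.~\cite{ADLO} study Bayesian players on networks. The only earlier proof of the random graph theorem that we know of is the one in~\cite{WXLM}. Among later works, Mohan and Pra{\l}at~\cite{MP} show, by an analysis in three phases, that a related majority dynamics with repeated updates reaches a correct consensus on sparse connected random graphs. Lu et al.~\cite{LCLG} ask which graphs and orderings let all but $o(n)$ nodes guess correctly. Peres et al.~\cite{PRSS} find the optimal error rate, of order $1/t$ for player $t$, when Bayesian players on the complete graph are randomly mixed with players who reveal their signals.

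The tools we use are not new. Exponential tilting, and exchanging the numbers of correct and wrong neighbors, appear separately in the two single-node lemmas of~\cite{WXLM}. Symmetrizing after a tilt gains a factor $1/2$, as in the Bhattacharyya bound of hypothesis testing~\cite{Kai}. Exponential supermartingales for sums of dependent indicators are classical; see Freedman~\cite{Fre}. Our contribution is a single-node estimate that is strong enough from the first node to the last, together with the budget that matches it.

For the lower bound, the trade-off between revealing signals and risking a wrong cascade is taken from~\cite{WXLM}, where it is applied after determining the structure of the optimal algorithms on the complete graph. We apply it directly to arbitrary algorithms, in the spirit of the change-of-measure arguments of Wald~\cite{Wal} and of Lai and Robbins~\cite{LR}.

\section{Preliminaries}

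We use the model of~\cite{WXLM}. Fix $p\in(1/2,1)$; all implicit constants may depend on $p$. The ground truth $b$ is uniform in $\{0,1\}$. Given $b$, the \emph{private signals} $s_1,\dots,s_n\in\{0,1\}$ are independent, and each equals $b$ with probability $p$. The nodes of a graph $G$ on $\{1,\dots,n\}$ act in increasing order. Node $i$ outputs the \emph{guess} $c_i=L_i(c^{i-1},s_i)\in\{0,1\}$, where $c^{i-1}=(c_1,\dots,c_{i-1})$ and the algorithm $L_i$ reads only those earlier guesses that belong to neighbors of $i$. Let $W_i$ be the number of wrong guesses among the first $i$ nodes, and let $\Err=\Err_G=\E[W_n]$.

Under the \emph{Majority Algorithm}, a node outputs the majority of its signal and its earlier neighbors' guesses, and follows its signal in case of a tie. Thus a node with $j$ wrong and $k$ correct earlier neighbors fails with probability $h(j-k)$, where
\[
h(d)=\begin{cases}
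1 & \text{if } d\ge 2,\\
1-p & \text{if } |d|\le 1,\\
0 & \text{if } d\le -2.
\end{cases}
\]

In $G(n,q)$, each edge is present with probability $q$, independently of the other edges, of $b$ and of the signals; $\Err_{G(n,q)}$ includes the average over the graph. Let $\F_i$ be the history consisting of $b$, the first $i$ signals and the edges among the first $i$ nodes. The edges at node $i+1$ are independent of $\F_i$. So, under the Majority Algorithm and given $\F_i$, node $i+1$ fails with probability $f_i(W_i)$, where
\begin{equation}\label{eq:f}
f_i(w)=\E[h(J-K)],\qquad J\sim\mathrm{Bin}(w,q)\text{ and }K\sim\mathrm{Bin}(i-w,q)\text{ independent}.
\end{equation}

\section{Random Graphs}\label{sec:random}

Throughout this section, all nodes apply the Majority Algorithm. We need three constants, which depend only on $p$. Put
\[
\lambda=\bigl(2(1-p)\bigr)^{1/3}\in(0,1),\qquad \alpha=\frac{\lambda^2}{1+\lambda^2}.
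\]
Since $2\lambda<1+\lambda^2<2$, we have $\lambda^2/2<\alpha<\lambda/2$. Fix $\delta\in(0,1)$ so small that
\begin{equation}\label{eq:delta}
e^{2\delta}\,\frac{\lambda^2}{2}\;\le\;\alpha\;\le\;(1-\delta)^2\,\frac{\lambda}{2}.
\end{equation}

We prove the main theorem of~\cite{WXLM} with an additional tail bound.

\begin{thm}\label{thm:main}
For $q=\alpha\delta^2/\ln n$, we have $\Err_{G(n,q)}=\Theta(\log n)$. Moreover, for every $n$ and every $q\in(0,\delta]$,
\begin{equation}\label{eq:tail}
\Pr\Bigl[W_n\ge\frac{2}{\delta q}\Bigr]\le e^{-\alpha\delta^2/q}.
\end{equation}
\end{thm}

As also shown in~\cite{WXLM}, no other connection probability improves on this order.

\begin{thm}\label{thm:anyq}
Uniformly in $q\in[0,1]$, we have $\Err_{G(n,q)}=\Omega(\log n)$.
\end{thm}

The following is our only lemma (proof in Appendix~\ref{app:node}).

\begin{lem}\label{lem:node}
Let $0<q\le\delta$ and $m=\delta/q$. For all integers $0\le w\le i$ with $w\le\alpha(i+m)$,
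\[
f_i(w)\le e^{-\delta}\cdot\alpha e^{-\delta qi}.
\]
\end{lem}

The bound is less than $\alpha$ for every $i$, so the hypothesis tends to sustain itself. The bound is also summable in $i$, so late nodes need no separate treatment. Finally, the hypothesis has slack $\alpha m$ already at $i=0$, so no initial segment is needed to build up a correct majority.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $0<q\le\delta$ and $m=\delta/q$. Define the budget by
\[
B_0=\alpha m,\qquad B_{i+1}=B_i+a_i,\qquad\text{where } a_i=\alpha e^{-\delta qi}.
\]
Then $B_i\le\alpha(i+m)$ for all $i$. Summing the geometric series and using $\alpha<1/2$, we also have
\[
B_n\le\alpha\Bigl(m+1+\frac1{\delta q}\Bigr)\le\frac{2}{\delta q}.
\]

We claim that $Z_i=\min\{1,\,e^{\delta(W_i-B_i)}\}$ is a supermartingale. If $W_i\ge B_i$, then $Z_{i+1}\le1=Z_i$. If $W_i<B_i$, then Lemma~\ref{lem:node} gives $f_i(W_i)\le e^{-\delta}a_i$. Since $1-e^{-\delta}\le\delta$, in this case
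\[
\E[Z_{i+1}\mid\F_i]
\le Z_i\,e^{-\delta a_i}\bigl(1+(e^\delta-1)f_i(W_i)\bigr)
\le Z_i\,e^{-\delta a_i}(1+\delta a_i)
\le Z_i.
\]
Hence $\Pr[W_n\ge B_n]\le\E[Z_n]\le Z_0=e^{-\alpha\delta^2/q}$, which proves \eqref{eq:tail}.

Now take $q=\alpha\delta^2/\ln n$, which is at most $\delta$ for $n\ge2$. As $W_n\le n$, inequality \eqref{eq:tail} gives
\[
\Err_{G(n,q)}\le\frac{2}{\delta q}+n\cdot\frac1n=O(\log n).
\]
In the other direction, we count isolated nodes as in~\cite{WXLM}. With probability $(1-q)^i$, node $i+1$ has no earlier neighbor and outputs its signal. Therefore $\Err_{G(n,q)}\ge(1-p)\bigl(1-(1-q)^n\bigr)/q=\Omega(\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anyq}}

\begin{proof}
Theorem~\ref{thm:lower} below gives the same bound $\Omega(\log n)$ for every fixed graph. Average it over $G(n,q)$.
\end{proof}

\section{General Lower Bound}\label{sec:lower}

We now allow arbitrary graphs and algorithms. A node that uses its signal risks being wrong. But if few nodes use their signals, then even the full list of guesses leaves $b$ in doubt, and every node risks being wrong.

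\begin{thm}\label{thm:lower}
Let $\gamma=\frac1{1-p}\ln\frac{p}{1-p}$. For every graph on $n$ nodes and all algorithms $L_1,\dots,L_n$,
\[
\Err\ge\frac{\ln n}{1+\gamma}.
\]
\end{thm}

\begin{proof}
Call node $i$ \emph{sensitive} if $L_i(c^{i-1},0)\ne L_i(c^{i-1},1)$. The number $N$ of sensitive nodes is a function of $c^n$. Given $b$ and $c^{i-1}$, a sensitive node $i$ outputs each bit with probability at least $1-p$. Hence
\begin{equation}\label{eq:cost}
\Err\ge(1-p)\,\E[N].
\end{equation}

Fix a value of $c^n$ that has positive probability. Its probability given $b$ is a product with one factor per node. The factor of an insensitive node is $1$. The factor of a sensitive node is $p$ for one value of $b$ and $1-p$ for the other. So, with $\rho=(1-p)/p<1$, the smaller of the two likelihoods is at least $\rho^N$ times the larger. As $b$ is uniform, both values of $b$ have probability at least $\rho^N/2$ given $c^n$. In particular, each of the $n$ guesses is wrong with at least this conditional probability. By Jensen's inequality and \eqref{eq:cost},
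\[
\Err\ge\frac n2\,\E[\rho^N]\ge\frac n2\,\rho^{\E[N]}\ge\frac n2\,e^{-\gamma\Err}.
\]
Since $2\Err\le e^{\Err}$, it follows that $n\le e^{(1+\gamma)\Err}$.
\end{proof}

The same bound holds for randomized algorithms, by conditioning on their coins.

\section{Conclusion}

We derived the $\Theta(\log n)$ theorem of Wan, Xia, Li and Moscibroda from one estimate for a single node and one supermartingale, and its optimality among all topologies and algorithms from a direct comparison of likelihoods. We did not optimize constants, and our arguments do not address the following questions.
\begin{itemize}
\item What is the best leading constant in $\Err_{G(n,q)}$, and which $q$ attains it?
\item Is the layer graph constructed in~\cite{WXLM} the best topology for the Majority Algorithm, as conjectured there?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ADLO} D.~Acemoglu, M.~A. Dahleh, I.~Lobel and A.~Ozdaglar. Bayesian learning in social networks. \emph{Review of Economic Studies}, 78(4):1201--1236, 2011.

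\bibitem{AH} L.~R. Anderson and C.~A. Holt. Information cascades in the laboratory. \emph{American Economic Review}, 87(5):847--862, 1997.

\bibitem{Ban} A.~V. Banerjee. A simple model of herd behavior. \emph{Quarterly Journal of Economics}, 107(3):797--817, 1992.

\bibitem{BHW} S.~Bikhchandani, D.~Hirshleifer and I.~Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy}, 100(5):992--1026, 1992.

\bibitem{Fre} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.

\bibitem{Kai} T.~Kailath. The divergence and Bhattacharyya distance measures in signal selection. \emph{IEEE Transactions on Communication Technology}, 15(1):52--60, 1967.

\bibitem{LR} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

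\bibitem{LCLG} K.~Lu, J.~Chong, M.~Lu and J.~Gao. Enabling asymptotic truth learning in a social network. arXiv:2410.04317, 2024.

\bibitem{MP} D.~Mohan and P.~Pra{\l}at. Asynchronous majority dynamics on binomial random graphs. In \emph{APPROX 2024}. Full version: arXiv:2309.04691.

\bibitem{PRSS} Y.~Peres, M.~Z. R\'acz, A.~Sly and I.~Stuhl. How fragile are information cascades? \emph{Annals of Applied Probability}, 30(6):2796--2814, 2020.

\bibitem{Wal} A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\bibitem{WXLM} J.~Wan, Y.~Xia, L.~Li and T.~Moscibroda. Information cascades on arbitrary topologies. In \emph{ICALP 2016}, LIPIcs 55, 64:1--64:14. Full version: arXiv:1604.07166.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:node}}\label{app:node}

Recall that $0<q\le\delta$, that $m=\delta/q\ge1$, and that $w\le\alpha(i+m)$. We must show that $f_i(w)\le e^{-\delta}\alpha e^{-\delta qi}$.

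\begin{proof}
Put $u=\alpha(i+m)$. Turning a correct earlier guess into a wrong one cannot decrease $J-K$ in \eqref{eq:f}, and $h$ is nondecreasing. So $f_i$ is nondecreasing, and we may assume that $w=\min\{i,\lfloor u\rfloor\}$. Then $i-w$ is either $0$ or at most $i+1-u$, and $i+1-u\le i+m-u=u/\lambda^2$. Thus
\[
w\le u\qquad\text{and}\qquad i-w\le u/\lambda^2.
\]
Let $x=\dfrac{qu}{\lambda(1-q)}$. The inequality $\binom rk\le r^k/k!$ gives, for all $j,k\ge0$,
\[
\Pr[J=j,\,K=k]
=(1-q)^i\binom wj\binom{i-w}k\Bigl(\frac q{1-q}\Bigr)^{j+k}
\le e^{-qi}\,\lambda^{j-k}\,\frac{x^{j+k}}{j!\,k!}.
\]
For every integer $d$ we have
\[
h(d)\lambda^{d}+h(-d)\lambda^{-d}\le\lambda^2,
\]
because the left side equals $\lambda^{|d|}$ if $|d|\ge2$, and is at most $2(1-p)/\lambda=\lambda^2$ if $|d|\le1$. Averaging the terms $(j,k)$ and $(k,j)$ therefore yields
\[
f_i(w)\le e^{-qi}\sum_{j,k\ge0}h(j-k)\,\lambda^{j-k}\,\frac{x^{j+k}}{j!\,k!}
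\le\frac{\lambda^2}2\,e^{2x-qi}.
\]
Finally, \eqref{eq:delta} and $q\le\delta$ give
\[
\frac{\lambda^2}2\le\alpha e^{-2\delta}
\qquad\text{and}\qquad
2x=\frac{2\alpha}{\lambda}\cdot\frac{qi+\delta}{1-q}\le(1-\delta)qi+\delta .
\]
Hence $f_i(w)\le\alpha e^{-2\delta}e^{\delta-\delta qi}=e^{-\delta}\alpha e^{-\delta qi}$.
\end{proof}

\end{document}
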